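\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,mathptmx,amssymb,mathtools}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
A short convergence proof for Frank--Wolfe input design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bencherki, Lee, Matni and Rantzer
that Frank--Wolfe solves energy-constrained input design for linear systems
at rate $\mathcal{O}(1/M)$ in value and $\mathcal{O}(1/\sqrt M)$ in the
iterates. One moment matrix, that of all inputs and disturbances, shows that
the feasible set is convex and compact. One algebraic identity writes the
linearization error of the criterion as a squared norm, and supplies the
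gradient, the curvature bound and strong convexity together. The proof covers
inexact oracles, as well as existence and uniqueness of the optimum. It also
lowers the constant in the curvature bound from $8$ to $4$, which is best
possible.
\end{abstract}

\section{Introduction}

Input design seeks an experiment that reveals as much as possible about a
dynamical system for a given amount of energy. The weighted A-optimal
criterion scores an experiment by a weighted trace of its inverse
state--input covariance. Building on \cite{mutny,wagenmaker}, Bencherki, Lee,
Matni and Rantzer \cite{blmr} minimize this criterion over all causal
policies with the Frank--Wolfe method \cite{fw,jaggi}. Their main theorem
\cite[Thm.~1]{blmr} gives explicit rates for the objective and the iterates.

Their proof, the only one we know of, spends most of its effort on the
feasible set and the objective. The set is shown to be convex by mixing
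policies. It is shown to be closed by describing the moments stage by stage,
realizing them inductively with pseudoinverses and generalized Schur
complements, and passing to a subsequence. Stagewise realizations of this
kind also appear in \cite[Lem.~1]{balci22} and \cite[Thm.~3.1]{gramlich}.
The objective receives three separate arguments: matrix convexity of the
inverse, a Lipschitz estimate obtained by differentiating the gradient and
integrating, and a lower bound on the Hessian. Hessian estimates are likewise
used for static designs in \cite{hendrych}.

\textbf{Contributions.} We prove the whole theorem without these steps:
\begin{enumerate}
\item[\textit{(i)}] We pair the inputs with the disturbances instead of the
states. Causality then becomes a pattern of zeros in one positive
semidefinite matrix, and convexity and compactness follow at once.
\item[\textit{(ii)}] We replace the three arguments about the objective by
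one identity, obtained by expanding a product.
\item[\textit{(iii)}] We halve the curvature bound and show that the new
numerical constant is optimal.
\end{enumerate}

The tools are classical; what we contribute is their use to shorten this
proof. Feedback from past disturbances is a standard parametrization
\cite{goulart}, used for covariance control in \cite{balci21}. The identity
in \textit{(ii)} is the second-order resolvent identity. The final step is
the usual Frank--Wolfe recursion \cite{jaggi}, summed with the weights used
by Freund and Grigas \cite{freund}, who also showed that oracle errors do not
accumulate. Every step is proved below, and no result of the cited papers is
assumed.

\section{Problem formulation}

The setting is that of \cite{blmr}. The state $x_t\in\mathbb{R}^n$ and input
$u_t\in\mathbb{R}^{n_u}$ obey
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\quad 0\le t<H,
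\end{equation}
where the $w_t$ are i.i.d.\ with mean zero and covariance $\Sigma_w$, and
need not be Gaussian. A policy $\pi\in\Pi$ chooses square-integrable inputs
$u_t$ from $x_{0:t}$ and internal randomness that is independent of the
disturbances still to come. In particular, $u_t$ is independent of $w_s$ for
$s\ge t$. As in \cite[Lem.~1 and Rem.~1]{blmr}, a policy may make a random
draw at time $0$ and remember it.\footnote{Forbidding this would not change
the feasible set. Sampling $u_t$ afresh from its conditional law given
$x_{0:t}$ preserves the law of $(x_{0:t},u_t)$ for each $t$ in turn, because
$w_t$ is independent of that pair. This observation goes back to
\cite{derman}.}
With $z_t\coloneqq[x_t^\top\ u_t^\top]^\top$, put
\begin{align*}
\Sigma^\pi&\coloneqq\E^\pi\Big[\sum_{t=0}^{H-1}z_tz_t^\top\Big],\\
\mathcal{D}&\coloneqq\bigl\{\Sigma^\pi:\ \pi\in\Pi,\
\Tr(W^{(2)}\Sigma^\pi)\le\beta\bigr\}.
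\end{align*}
The design problem is
\begin{equation}\label{eq:design}
\min_{\Sigma\in\mathcal{D}}f(\Sigma),\qquad
f(\Sigma)\coloneqq\Tr\bigl(W^{(1)}(\Sigma_0+\Sigma)^{-1}\bigr).
\end{equation}
We write $\langle P,Q\rangle\coloneqq\Tr(P^\top Q)$ and
$\mu\coloneqq\lambda_{\min}(W^{(2)})$, and denote the linearization error of
$f$ by
\[
R(\Sigma',\Sigma)\coloneqq f(\Sigma')-f(\Sigma)
-\langle\nabla f(\Sigma),\Sigma'-\Sigma\rangle .
\]

\subsection{Motivation}

Two observations guide the proof. First, the covariance of the state depends
on the policy, so regressing inputs on states must be done one stage at a
time. The covariance of the disturbances is fixed and invertible, so a single
regression on them handles the whole horizon. Second, the scalar function
$1/x$ has the exact linearization error
\[
\frac1y-\frac1x+\frac{y-x}{x^2}=\frac{(y-x)^2}{x^2y},
\]
from which upper and lower bounds can be read off. The same formula holds for
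matrices once the factors are suitably ordered.

The hypotheses are those of \cite{blmr}.
\begin{assumption}\label{ass}
\begin{enumerate}
\item[\textit{(i)}] The matrices $\Sigma_w$, $\Sigma_0$, $W^{(1)}$ and
$W^{(2)}$ are positive definite.
\item[\textit{(ii)}] Some $\pi\in\Pi$ has $\Tr(W^{(2)}\Sigma^\pi)<\beta$.
\end{enumerate}
\end{assumption}
We use \textit{(ii)} only to know that $\mathcal{D}$ is nonempty.

\begin{lemma}[Feasible set]\label{lem:set}
$\mathcal{D}$ is a convex, compact subset of
$\mathcal{B}\coloneqq\{\Sigma\succeq0:\Tr\Sigma\le\beta/\mu\}$.
\end{lemma}
\begin{proof}
Stack the inputs $u_t$ into a vector $u$ and the whitened disturbances
$\Sigma_w^{-1/2}w_t$ into a vector $e$, and let
$v\coloneqq[u^\top\ e^\top]^\top$. By \eqref{eq:system}, $z_t=T_tv$ for
matrices $T_t$ that do not depend on the policy. Hence
$\Sigma^\pi=\Phi(\E^\pi[vv^\top])$ for the linear map
$\Phi(Z)\coloneqq\sum_tT_tZT_t^\top$.

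The matrices $\E^\pi[vv^\top]$ are exactly those of the form
\begin{equation}\label{eq:lift}
Z=\begin{bmatrix}U&F\\F^\top&I\end{bmatrix}\succeq0,
\qquad F_{ts}=0\ \text{ for } s\ge t,
\end{equation}
where the $F_{ts}$ are the $n_u\times n$ blocks of $F$. Indeed, every policy
gives this form, since $\E[u_tw_s^\top]=0$ for $s\ge t$. Conversely,
\eqref{eq:lift} implies $U-FF^\top=[I\ \,{-F}]\,Z\,[I\ \,{-F}]^\top\succeq0$.
Draw $\eta\sim\mathcal{N}(0,U-FF^\top)$ at time $0$, independently of $e$,
and apply
\[
u=Fe+\eta .
\]
This is a causal policy, because $u_t$ involves only $\eta$ and the already
observed disturbances $w_s=x_{s+1}-Ax_s-Bu_s$, $s<t$. It has
$\E[ue^\top]=F$ and $\E[uu^\top]=U$, as required.

Thus $\mathcal{D}=\Phi(\mathcal{Z})$, where $\mathcal{Z}$ is the closed
convex set defined by \eqref{eq:lift} and $\Tr(W^{(2)}\Phi(Z))\le\beta$.
Since $u_t$ is a subvector of $z_t$ and $\Phi(Z)\succeq0$, every
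$Z\in\mathcal{Z}$ satisfies
\[
\Tr U\le\Tr\Phi(Z)\le\Tr\bigl(W^{(2)}\Phi(Z)\bigr)/\mu\le\beta/\mu .
\]
So $\mathcal{D}\subseteq\mathcal{B}$, and $\mathcal{Z}$ is bounded, its
elements being positive semidefinite with trace at most $\beta/\mu+nH$.
Therefore $\mathcal{Z}$ and its linear image $\mathcal{D}$ are convex and
compact.
\end{proof}

\begin{lemma}[Objective]\label{lem:obj}
For all $\Sigma,\Sigma'\in\mathcal{B}$,
\begin{equation}\label{eq:sandwich}
\tfrac m2\|\Sigma'-\Sigma\|_F^2\le R(\Sigma',\Sigma)
\le\tfrac L2\|\Sigma'-\Sigma\|_F^2,
\end{equation}
where
\begin{equation}\label{eq:constants}
m\coloneqq\frac{2\lambda_{\min}(W^{(1)})}
{(\lambda_{\max}(\Sigma_0)+\beta/\mu)^3},\qquad
L\coloneqq\frac{2\|W^{(1)}\|_2}{\lambda_{\min}^3(\Sigma_0)}.
\end{equation}
\end{lemma}
\begin{proof}
The computation is in Appendix~\ref{app:obj}.
\end{proof}

\section{Frank--Wolfe over the feasible covariances}

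Fix $\delta\ge0$ and $\Sigma^{(0)}\in\mathcal{D}$. At step $i\ge0$, an oracle
supplies any $S^{(i)}\in\mathcal{D}$ with
\begin{equation}\label{eq:oracle}
\langle\nabla f(\Sigma^{(i)}),S^{(i)}\rangle\le
\min_{S\in\mathcal{D}}\langle\nabla f(\Sigma^{(i)}),S\rangle+\delta,
\end{equation}
and the method moves to
\begin{equation}\label{eq:update}
\Sigma^{(i+1)}=\Sigma^{(i)}+\alpha_i\bigl(S^{(i)}-\Sigma^{(i)}\bigr),
\qquad\alpha_i=\tfrac2{i+2}.
\end{equation}
By Lemma~\ref{lem:set}, the iterates stay in $\mathcal{D}$. An implementation
of the oracle by Riccati recursions is given in \cite[Sec.~IV]{blmr}. Here,
as there, the theorem concerns any oracle satisfying \eqref{eq:oracle}. The
rate is expressed through the curvature constant
\begin{equation}\label{eq:curv}
C_f\coloneqq\sup_{\Sigma,S\in\mathcal{D},\ 0<\gamma\le1}\
\tfrac2{\gamma^2}\,R\bigl(\Sigma+\gamma(S-\Sigma),\Sigma\bigr).
\end{equation}

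\begin{theorem}[Convergence]\label{thm}
Under Assumption~\ref{ass}, problem \eqref{eq:design} has exactly one
minimizer $\Sigma^\star$, and
\begin{equation}\label{eq:Cf}
C_f\le\frac{4\,\|W^{(1)}\|_2\,\beta^2}{\lambda_{\min}^3(\Sigma_0)\,\mu^2}.
\end{equation}
For every $M\ge1$, the iterates \eqref{eq:oracle}--\eqref{eq:update} satisfy
\begin{align}
f(\Sigma^{(M)})-f(\Sigma^\star)&\le\tfrac{2C_f}{M+2}+\delta,
\label{eq:value}\\
\|\Sigma^{(M)}-\Sigma^\star\|_F&\le
\sqrt{\tfrac2m\Bigl(\tfrac{2C_f}{M+2}+\delta\Bigr)},
\label{eq:iterate}
\end{align}
with $m$ from \eqref{eq:constants}. For $\delta=0$, these bounds are
$\mathcal{O}(1/M)$ and $\mathcal{O}(1/\sqrt M)$, respectively.
\end{theorem}
\begin{proof}
Appendix~\ref{app:thm} deduces this from the two lemmas.
\end{proof}

This is \cite[Thm.~1]{blmr}, with the same $C_f$ and $m$, and with $4$ in
place of $8$ in \eqref{eq:Cf}.

\begin{remark}[The constant $4$ is optimal]
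Take $H=1$, $n=1$, $n_u=2$ and $\Sigma_0=W^{(1)}=W^{(2)}=I$. For any
$\beta>0$, the set $\mathcal{D}$ contains $\operatorname{diag}(0,\beta,0)$
and $\operatorname{diag}(0,0,\beta)$, whose squared distance is $2\beta^2$.
The lower bound in \eqref{eq:sandwich} gives $C_f\ge4\beta^2/(1+\beta)^3$,
while \eqref{eq:Cf} reads $C_f\le4\beta^2$. The ratio of the two bounds tends
to $1$ as $\beta\to0$.
\end{remark}

\section{Extensions}

The same proof handles the two variants of \eqref{eq:design} introduced in
\cite[Secs.~V-A and V-B]{blmr}.

\subsection{An additional quadratic cost}
An expected quadratic control cost adds a linear term $\Tr(W^{(0)}\Sigma)$ to
$f$. This leaves $R$ unchanged, so Theorem~\ref{thm} holds with the same
constants.

\subsection{Several horizons}
Let $\Sigma_j^\pi\coloneqq\E^\pi[\sum_{t<\tau_j}z_tz_t^\top]$ for
$0<\tau_1<\dots<\tau_K=H$, and minimize
$\sum_j\Tr(W_j(\Sigma_0+\Sigma_j^\pi)^{-1})$, with $W_j\succ0$, under the
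same budget. The feasible tuples $(\Sigma_1^\pi,\dots,\Sigma_K^\pi)$ form
another linear image of the set $\mathcal{Z}$ from the proof of
Lemma~\ref{lem:set}, hence a convex compact set. Each component lies in
$\mathcal{B}$, since $0\preceq\Sigma_j^\pi\preceq\Sigma^\pi$, so
\eqref{eq:sandwich} can be summed over $j$. Appendix~\ref{app:thm} then gives
Theorem~\ref{thm} in the norm $(\sum_j\|\Sigma_j\|_F^2)^{1/2}$, with
$\sum_j\|W_j\|_2$ replacing $\|W^{(1)}\|_2$ in \eqref{eq:Cf} and
$\min_j\lambda_{\min}(W_j)$ replacing $\lambda_{\min}(W^{(1)})$ in $m$.

\section{Conclusion}
Convergence of Frank--Wolfe for input design rests on two formulas: the
moment description \eqref{eq:lift} and the identity \eqref{eq:square} below.
With them, the theorem of \cite{blmr} needs no covariance recursion,
pseudoinverse, matrix convexity or second derivative.

\section*{APPENDIX}
\setcounter{subsection}{0}

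\subsection{Proof of Lemma~\ref{lem:obj}}\label{app:obj}
Put $X\coloneqq\Sigma_0+\Sigma$, $Y\coloneqq\Sigma_0+\Sigma'$,
$\Delta\coloneqq Y-X$ and $W\coloneqq W^{(1)}$. Expanding the product gives
$\Delta Y^{-1}\Delta=XY^{-1}X-X+\Delta$. Multiplying by $X^{-1}$ on both
sides,
\[
Y^{-1}-X^{-1}+X^{-1}\Delta X^{-1}=X^{-1}\Delta Y^{-1}\Delta X^{-1}.
\]
Taking the inner product with $W$ yields
\begin{multline}\label{eq:square}
f(\Sigma')-f(\Sigma)+\langle X^{-1}WX^{-1},\Delta\rangle\\
=\bigl\|Y^{-1/2}\Delta X^{-1}W^{1/2}\bigr\|_F^2 .
\end{multline}
This holds whenever $X,Y\succ0$, and the right side is
$\mathcal{O}(\|\Delta\|_F^2)$ as $Y\to X$. Hence $f$ is differentiable with
$\nabla f(\Sigma)=-X^{-1}WX^{-1}$, and both sides of \eqref{eq:square} equal
$R(\Sigma',\Sigma)$.

For $\Sigma,\Sigma'\in\mathcal{B}$, the eigenvalues of $X$ and $Y$ lie
between $a\coloneqq\lambda_{\min}(\Sigma_0)$ and
$b\coloneqq\lambda_{\max}(\Sigma_0)+\beta/\mu$. Multiplication on either side
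by a positive definite matrix scales the Frobenius norm by a factor between
the extreme eigenvalues of that matrix. Applying this to $Y^{-1/2}$, $X^{-1}$
and $W^{1/2}$ in \eqref{eq:square} gives
\[
\frac{\lambda_{\min}(W)}{b^3}\|\Delta\|_F^2\le R(\Sigma',\Sigma)
\le\frac{\|W\|_2}{a^3}\|\Delta\|_F^2,
\]
which is \eqref{eq:sandwich}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
\emph{Minimizer.} The continuous function $f$ attains its minimum on the
nonempty compact set $\mathcal{D}$, say at $\Sigma^\star$. For
$\Sigma\in\mathcal{D}$, the segment from $\Sigma^\star$ to $\Sigma$ is
feasible, so $\langle\nabla f(\Sigma^\star),\Sigma-\Sigma^\star\rangle\ge0$
and
\[
f(\Sigma)-f(\Sigma^\star)\ge R(\Sigma,\Sigma^\star)
\ge\tfrac m2\|\Sigma-\Sigma^\star\|_F^2 .
\]
This proves uniqueness and reduces \eqref{eq:iterate} to \eqref{eq:value}.

\emph{Curvature.} Any $S,\Sigma\in\mathcal{B}$ are positive semidefinite, so
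$\langle S,\Sigma\rangle\ge0$ and
\[
\|S-\Sigma\|_F^2\le\|S\|_F^2+\|\Sigma\|_F^2
\le(\Tr S)^2+(\Tr\Sigma)^2\le\tfrac{2\beta^2}{\mu^2}.
\]
By \eqref{eq:sandwich} and \eqref{eq:curv}, $C_f\le2L\beta^2/\mu^2$, which is
\eqref{eq:Cf}.

\emph{Rate.} Let $h_i\coloneqq f(\Sigma^{(i)})-f(\Sigma^\star)-\delta$ and
$G_i\coloneqq\nabla f(\Sigma^{(i)})$. By \eqref{eq:oracle} and
$R(\Sigma^\star,\Sigma^{(i)})\ge0$,
\[
\langle G_i,S^{(i)}-\Sigma^{(i)}\rangle
\le\langle G_i,\Sigma^\star-\Sigma^{(i)}\rangle+\delta\le-h_i .
\]
So \eqref{eq:update} and \eqref{eq:curv} give
$h_{i+1}\le(1-\alpha_i)h_i+\alpha_i^2C_f/2$. Multiplying by $(i+1)(i+2)$, we
get for $0\le i<M$
\[
(i+1)(i+2)h_{i+1}-i(i+1)h_i\le2C_f\tfrac{i+1}{i+2}\le2C_f\tfrac{M+1}{M+2}.
\]
The left sides of these $M$ inequalities sum to $M(M+1)h_M$. Hence
$h_M\le2C_f/(M+2)$, which is \eqref{eq:value}.\hfill$\blacksquare$

\end{document}
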